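# Rounds of Feedback in Variable-Length Coding over Known Discrete Channels and the Unknown Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length feedback codes in which the receiver, besides ending the transmission, may report to the transmitter at most $k$ times, at instants of its own choice. Consider a known discrete memoryless channel with capacity $C>0$ and finite Burnashev constant $C_1$, a fixed error probability $\epsilon\in(0,1)$, and an average decoding time $N$. We show that the logarithm of the largest codebook size is
$$\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N-\Big(1-\frac{C}{C_1}\Big)\log_{(k+1)}N+O(1),$$
where $\log_{(k+1)}$ is the $(k+1)$-fold iterated logarithm and the remainder is uniform in $k$. Hence $\log^*N-O(1)$ rounds are necessary and sufficient to come within a constant of full feedback. For the binary symmetric channel with an unknown flip probability in $(0,\frac12)$, we consider universal schemes whose back-off is $O(\log N)$ at every flip probability. At almost every flip probability, the optimal coefficient of $-\log N$ is $\frac32$ with zero or one round, and $\frac12+\frac{C}{C_1}$ with two or more. The converses rest on a resampling lemma for open-loop codes and, for the unknown channel, on reverse hypercontractivity.

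## I. Introduction

Noiseless feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged. It does change how quickly capacity can be approached, especially when the decoding time may depend on the noise. For such variable-length feedback (VLF) codes, Burnashev [1] shows that the optimal error exponent at rate $R$ is $C_1(1-R/C)$, where $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh [2] attain this exponent by alternating communication and confirmation phases. Berlin *et al.* [3] give a converse with the same two-phase structure.

Let $M^*(N,\epsilon)$ be the largest codebook size at average decoding time $N$ and fixed error probability $\epsilon$. Polyanskiy *et al.* [4] prove
$$\frac{NC}{1-\epsilon}-\log N-O(1)\le\log M^*(N,\epsilon)\le\frac{NC}{1-\epsilon}+O(1).\tag{1}$$
Their code uses only stop-feedback, so its codewords never adapt. For $C_1<\infty$, Yavas and Tan [5, Th. 2] add one confirmation phase and replace $-\log N$ by $-\frac{C}{C_1}\log N-\log\log N$. Yavas [6, Th. 1] retunes that code to obtain
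$$\log M^*(N,\epsilon)\ge\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N-\Big(1-\frac{C}{C_1}\Big)\log\log N-O(1),\tag{2}$$
and proves a converse that matches (2) up to $o(\log N)$. For stop-feedback codes, [6] leaves the coefficient of $-\log N$ between $C/C_1$ and $1$. On certain binary-input channels, codes that adapt after every symbol remove the $\log\log N$ term [7], [8].

The code in [5] adapts very little. Its transmitter changes course once on hearing the tentative estimate, and once more if that estimate is rejected. This leads us to ask whether the $\log\log N$ term is a real cost of adapting so rarely, and what each further round of adaptation is worth.

Earlier work on limited feedback restricts a different resource. In the sparse-feedback codes of Yavas *et al.* [9] and the bursty-feedback codes of Chen *et al.* [10], feedback and decoding are both confined to a few predetermined times. With $L\ge2$ such times, the back-off achieved in [9] is of order $\sqrt{N\log_{(L-1)}N}$. We leave the decoding time free, as in [4] and [5], and count only the adaptations.

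The same question arises when the channel is unknown. Tchamkerten and Telatar [11] attain Burnashev's exponent universally over binary symmetric channels (BSCs). At a fixed error probability, Yavas and Tan [5] note that the reliability of that confirmation test depends on the unknown flip probability. They therefore drop the confirmation phase and obtain the second-order term $-\frac32\log N$ [5, Th. 3]. We ask how many rounds are needed to do better.

### A. Main Contributions

For a known DMC with $C>0$ and $C_1<\infty$, Theorem 1 gives a non-asymptotic achievability bound for codes with $k$ rounds. Theorem 2 determines their fundamental limit at fixed $\epsilon$ to within a constant, uniformly in $k$. The right-hand side of (2) turns out to be the exact limit for one round, and each further round takes one more logarithm of the third term. The two ends of this hierarchy are stop-feedback and full feedback.

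Theorem 3 treats the BSC with an unknown flip probability in $(0,\frac12)$. Among schemes with a logarithmic back-off at every flip probability, one round cannot improve the coefficient $\frac32$ outside a null set. Two rounds reduce it to $\frac12+\frac{C}{C_1}$, and unrestricted feedback cannot improve on this outside a null set. Thus a confirmation phase pays off with one round over a known channel, but only with two over the unknown BSC.

### B. Paper Organization

Sections II and III give the notation and the problem formulation. Section IV states the results for known channels, and Section V extends them to the unknown BSC. Sections VI–VIII contain the proofs, and Section IX concludes. The resampling lemma is proved in the Appendix.

## II. Notation and Definitions

Logarithms are natural. We write $[M]=\{1,\dots,M\}$, $x^t=(x_1,\dots,x_t)$, $a^+=\max\{a,0\}$, $a^-=(-a)^+$, and $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$. The iterated logarithms are
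$$\log_{(0)}x=x,\qquad \log_{(j+1)}x=\log\max\{e,\log_{(j)}x\},\qquad \log_{(\infty)}x=1,\tag{3}$$
and $\log^*x=\min\{j:\log_{(j)}x\le1\}$. The function $\log_{(1)}$ is nondecreasing and $\frac1e$-Lipschitz on $\mathbb R$.

A DMC has finite alphabets and rows $P_x=P_{Y|X=x}$. We fix a capacity-achieving input distribution $P_X$ and denote its output distribution by $Q$. We define
$$\imath(x;y)=\log\frac{P_x(y)}{Q(y)},\qquad C_1=\max_{x,x'}D(P_x\|P_{x'}),\qquad \alpha=\frac{C}{C_1}.$$
The pair $(x_{\rm A},x_{\rm R})$ attains $C_1$. Recall that $D(P_x\|Q)\le C$, with equality on the support of $P_X$.

We always assume $C>0$ and $C_1<\infty$, so that $0<\alpha<1$. After unreachable outputs are deleted,
$$B=\max_{x,x',y}\log\frac{P_x(y)}{P_{x'}(y)}$$
is finite, and $|\imath|\le B$. Throughout, $K=\log M$.

## III. Problem Formulation

**Definition 1.** A *$k$-round $(N,M,\epsilon)$ code* for a message $W$ uniform on $[M]$ comprises

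1. common randomness $U$, independent of $W$ and known to both terminals;
2. stopping times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_k\le\sigma_{k+1}=\tau$ of the filtration generated by $(U,Y^t)$, with $\mathbb E[\tau]\le N$;
3. encoding functions $\mathsf f_t$ such that
$$X_t=\mathsf f_t(U,W,Y^{\sigma_j})\qquad\text{for }\sigma_j<t\le\sigma_{j+1};\tag{4}$$
4. a decoder $\hat W=\mathsf g(U,Y^\tau)$ with $\mathbb P[\hat W\ne W]\le\epsilon$.

At time $\sigma_j$ the receiver may report everything it has seen. The final stop signal is not counted as a round. Thus $k=0$ gives the stop-feedback codes of [4], and the code of [5, Th. 2] has two rounds. By $k=\infty$ we mean unrestricted VLF codes, for which $X_t=\mathsf f_t(U,W,Y^{t-1})$.

We write $M_k^*(N,\epsilon)$ for the largest $M$ for which a $k$-round $(N,M,\epsilon)$ code exists.

## IV. Main Results

We begin with a non-asymptotic achievability bound.

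**Theorem 1.** *Consider a DMC with $C>0$ and $C_1<\infty$. Fix integers $M\ge1$ and $k\ge0$, and reals $1\le a_1\le\dots\le a_{k+1}$. There is a $k$-round $(N,M,e^{-a_{k+1}})$ code with*
$$NC\le\log M+\alpha a_{k+1}+(1-\alpha)a_1+A\Big(1+\sum_{j=1}^ka_{j+1}e^{-a_j}\Big),\tag{5}$$
*where $A$ depends only on the channel.*

*Proof:* See Section VI-A.

The code builds on those of [4] and [5]. Each round opens a confirmation slot of bounded length. If the slot expires, communication resumes automatically, so a rejection costs no round. The slots may grow exponentially from one round to the next, because each candidate is far more reliable than the last. Tests of such rapidly growing lengths also give iterated logarithms in communication complexity [12].

Our main result shows that this code is optimal for every $k$.

**Theorem 2.** *Consider a DMC with $C>0$ and $C_1<\infty$, and fix $\epsilon\in(0,1)$. As $N\to\infty$,*
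$$\log M_k^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\alpha\log N-(1-\alpha)\log_{(k+1)}N+O(1),\tag{6}$$
*uniformly in $k\in\{0,1,\dots,\infty\}$. In particular, $\log M^*_{k(N)}=\log M^*_\infty-O(1)$ if and only if $k(N)\ge\log^*N-O(1)$.*

*Proof:* See Section VI-B for achievability and Section VII for the converse. The last assertion follows from (6) and the definition of $\log^*$.

The following heuristic explains (6). Write the third term as $-(1-\alpha)G_k$. Suppose that the first round is spent when the leading message has posterior probability $1-\delta$. Then $\log\frac1\delta$ nats of reliability have been acquired at rate $C$ instead of $C_1$. With probability $\delta$ the leader is wrong, and the problem restarts with $k-1$ rounds. This suggests
$$G_k\approx\min_\delta\Big\{\log\frac1\delta+\delta G_{k-1}\Big\}=\log G_{k-1}+1,\qquad G_0=\log N.\tag{7}$$

A converse must exclude two possibilities. A well-designed codebook might suppress the wrong messages faster than a random one. It might also leave their posterior mass on so few messages that the restarted problem is easy. Lemma 1 below excludes both.

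## V. Extension to the Unknown BSC

Let $C(p)$, $C_1(p)$, and $\alpha(p)$ refer to the BSC with flip probability $p\in(0,\frac12)$.

**Definition 2.** Fix $\epsilon\in(0,1)$. A *$k$-round universal scheme* is a sequence of $k$-round codes, one for each $M$, that do not depend on $p$. For each $p\in(0,\frac12)$, the error probability must be at most $\epsilon$ for all sufficiently large $M$. The *back-off coefficient* of the scheme is
$$\kappa(p)=\limsup_{M\to\infty}\frac{1}{\log\log M}\Big(\frac{C(p)\,\mathbb E_p[\tau]}{1-\epsilon}-\log M\Big).\tag{8}$$

When $\kappa(p)$ is finite, $\log\log M=\log\mathbb E_p[\tau]+O(1)$, so $\kappa(p)$ is the coefficient of $-\log N$.

**Theorem 3.** *The following hold for $p\in(0,\frac12)$.*

1. *There is a $0$-round universal scheme with $\kappa(p)\le\frac32$ for every $p$. There is a $2$-round universal scheme with $\kappa(p)\le\frac12+\alpha(p)$ for every $p$.*
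2. *Every universal scheme, even with $k=\infty$, has $\kappa(p)\ge\frac12+\alpha(p)$ for Lebesgue-almost every $p$.*
3. *If $k\le1$ and $\kappa(p)<\infty$ for every $p$, then $\kappa(p)\ge\frac32$ for Lebesgue-almost every $p$.*

*Proof:* See Section VIII.

The achievability of $\frac32$ is due to Yavas and Tan [5, Th. 3]. We rederive it on the way to the two-round scheme.

The obstruction in part 3 comes from nearly useless channels. Over such a channel, a wrong codeword can match the output by chance and make the channel look good. A short confirmation phase gives the transmitter no means of objecting. Table I summarizes the results.

**Table I.** Optimal back-off from $NC/(1-\epsilon)$.

| Rounds | Known DMC, up to $O(1)$ | Unknown BSC, coefficient of $\log N$ in the sense of Theorem 3 |
|---|---|---|
| $0$ | $\log N$ | $3/2$ |
| $1$ | $\alpha\log N+(1-\alpha)\log\log N$ | $3/2$ |
| $2$ | $\alpha\log N+(1-\alpha)\log\log\log N$ | $1/2+\alpha$ |
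| $\log^*N$ or more | $\alpha\log N$ | $1/2+\alpha$ |

## VI. Proofs of Theorem 1 and of Achievability in Theorem 2

### A. Proof of Theorem 1

*1) Coding scheme:* The common randomness consists of symbols $\mathbf c_t(m)$, $t\ge1$, $m\in[M]$, drawn independently from $P_X$. The receiver keeps a score $s_t(m)$ for each message, starting from zero. Let
$$\gamma_j=K+a_j,\qquad\sigma_j=\inf\{t:\max_ms_t(m)\ge\gamma_j\},$$
and let $\hat W_j$ be a maximizer of the score at time $\sigma_j$. The final decision is $\hat W_{k+1}$.

Put $n_j=\lceil(8B^2/C_1^2+2/C_1)a_{j+1}\rceil$. For $j\le k$, *slot $j$* consists of the times $\sigma_j<t\le\min\{\sigma_j+n_j,\sigma_{j+1}\}$.

- In slot $j$, the transmitter sends $x_{\rm A}$ if $\hat W_j=W$ and $x_{\rm R}$ otherwise. The receiver adds $\log\frac{P_{x_{\rm A}}(Y_t)}{P_{x_{\rm R}}(Y_t)}$ to the score of $\hat W_j$ and leaves the other scores unchanged.
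- At all other times, the transmitter sends $\mathbf c_t(W)$. The receiver adds $\imath(\mathbf c_t(m);Y_t)$ to the score of each $m$.

This is a $k$-round code. All estimates below hold conditionally on each value of $W$, with constants that depend continuously on $(B,C,C_1)$.

*2) Error probability analysis:* Reveal the codebook one column at a time. For $m\ne W$, the process $e^{s_t(m)}$ is then a martingale of mean one. Indeed, outside the slots $\mathbf c_t(m)$ is independent of $Y_t$, and in a slot with candidate $m$ the output has law $P_{x_{\rm R}}$. The maximal inequality and the union bound give
$$\mathbb P[\hat W_j\ne W]\le Me^{-\gamma_j}=e^{-a_j}.\tag{9}$$
The case $j=k+1$ is the required error bound.

*3) Average decoding time analysis:* The slots occupy at most $\sum_jn_j$ channel uses. Outside them, $s_t(W)$ is a random walk with drift $C$ and steps bounded by $B$. By Hoeffding's inequality, there is a constant $A_0$ such that
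$$\mathbb P[\tau>t]\le A_0e^{-t/A_0}\qquad\text{for }t\ge A_0\Big(K+\sum_ja_j\Big).\tag{10}$$
In particular, $\mathbb E[\tau]<\infty$.

Let $T_{\rm c}$ be the expected number of channel uses outside the slots. Let $T_{\rm A}$ and $T_{\rm R}$ be the expected numbers in slots with a correct and a wrong candidate, respectively. Let $g_j$ be the change of $s_t(W)$ during slot $j$. Optional stopping gives $\mathbb E[s_\tau(W)]=CT_{\rm c}+C_1T_{\rm A}$ and $\mathbb E[\sum_jg_j]=C_1T_{\rm A}$. Hence
$$C\,\mathbb E[\tau]=\mathbb E[s_\tau(W)]-(1-\alpha)\,\mathbb E\Big[\sum_{j=1}^kg_j\Big]+CT_{\rm R}.\tag{11}$$
Here $s_\tau(W)\le K+a_{k+1}+B$, and $T_{\rm R}\le\sum_jn_je^{-a_j}$ by (9).

Call slot $j$ *good* if $\hat W_j=W$ and $\sigma_{j+1}\le\sigma_j+n_j$. By Hoeffding's inequality and the choice of $n_j$, a correct candidate gains less than $a_{j+1}$ in $n_j$ steps with probability at most $e^{-a_{j+1}}$. So slot $j$ fails to be good with probability at most $2e^{-a_j}$.

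Let $\Delta_j$ be the change of $\max_ms_t(m)$ between times $\sigma_j$ and $\sigma_{j+1}$. Each threshold is overshot by at most $B$, so
$$\Delta_j\le a_{j+1}+B,\qquad\sum_j\Delta_j\ge a_{k+1}-a_1-B.$$
In a good slot $g_j=\Delta_j$, and in any slot $g_j\ge-Bn_j$. Therefore
$$\mathbb E\Big[\sum_jg_j\Big]\ge a_{k+1}-a_1-B-2\sum_j(a_{j+1}+B+Bn_j)e^{-a_j}.$$
Substituting into (11) proves (5). ∎

### B. Achievability in Theorem 2

Let $F_k(x)=\alpha\log x+(1-\alpha)\log_{(k+1)}x$. Rounds may be left unused, and $F_k(K)$ does not change with $k$ once $k+1\ge\log^*K$. So we may assume $k+1\le\log^*K$.

Put $v_j=\log_{(k+2-j)}K$, and choose
$$a_1=v_1,\qquad a_j=2v_j\quad(2\le j\le k),\qquad a_{k+1}=v_{k+1}=\log K.$$
This sequence is nondecreasing for large $K$. The first term of the sum in (5) is at most $2$. For $2\le j\le k$ we have $v_{j+1}=e^{v_j}\ge2v_j$, and the $j$th term is at most $2/v_{j+1}$. The sum is therefore bounded by an absolute constant.

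We obtain a code with error probability at most $1/K$ and $C\,\mathbb E[\tau]\le K+F_k(K)+O(1)$. Following [4], we stop at time zero with probability $\epsilon-1/K$. The error probability is then at most $\epsilon$, and
$$C\,\mathbb E[\tau]\le(1-\epsilon)\big(K+F_k(K)\big)+O(1).$$
When $K=\Theta(N)$, we have $F_k(K)=F_k(N)+O(1)$ uniformly in $k$. This gives the lower bound in (6). ∎

## VII. Proof of the Converse in Theorem 2

### A. Supporting Lemmas

We use a setting general enough to serve Section VIII as well. An *ensemble* consists of a hypothesis $W$, with a positive prior $\pi$ on a finite set of at least two elements, and outputs $Y_1,Y_2,\dots$. Given $W=m$ and $Y^{t-1}$, the output $Y_t$ has law $P_{m,t}$. The ensemble is *open-loop* if these laws do not depend on $Y^{t-1}$.

We fix a reference law $Q$. We assume that any two laws among $Q$ and the $P_{m,t}$ have a log-likelihood ratio bounded by $B$. A code with $U$ fixed is an ensemble, once its encoder is allowed to run on after $\tau$.

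Define
$$L_t(m)=\pi(m)\prod_{i\le t}\frac{P_{m,i}(Y_i)}{Q(Y_i)},\qquad Z_t=\sum_mL_t(m),\qquad\pi_t(m)=\frac{L_t(m)}{Z_t},\qquad V_t=-\log(1-\pi_t(W)).\tag{12}$$
Thus $\pi_t$ is the posterior. Let $\mathbb Q$ be the law under which the outputs are i.i.d. $Q$. For a stopping time $\sigma$ of the outputs, and a set $\mathcal M$ of hypotheses determined by $Y^\sigma$,
$$\mathbb P[\sigma<\infty,\ W\in\mathcal M]=\mathbb E_{\mathbb Q}\Big[\sum_{m\in\mathcal M}L_\sigma(m);\ \sigma<\infty\Big].\tag{13}$$

For finite $\sigma$, let $\xi_\sigma=\sup_{t\ge\sigma}\log(Z_\sigma/Z_t)\ge0$. Applying (13) at the first time $t\ge\sigma$ with $Z_t<e^{-u}Z_\sigma$ gives
$$\mathbb P[\xi_\sigma>u]\le e^{-u},\qquad\mathbb E[\xi_\sigma]\le1,\qquad\mathbb E[(\log Z_\sigma)^-]\le\mathbb E[\xi_0]\le1.\tag{14}$$
For any estimate $\hat W$ made at a finite stopping time $\tau$, (13) also gives
$$\mathbb P[\hat W=W,\ L_\tau(W)\le e^{-u}]\le e^{-u}.\tag{15}$$
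Finally, since $1-\sum_m\pi_\tau(m)^2\le2(1-\max_m\pi_\tau(m))$,
$$\mathbb E[e^{-V_\tau}\mid Y^\tau]\le2\,\mathbb P[\hat W\ne W\mid Y^\tau].\tag{16}$$

Call $m$ *$h$-light* at time $t$ if $L_t(m)\le e^{-h}$. Let $R_t(h)$ be the sum of $L_t(m)$ over the $h$-light hypotheses. Our first lemma says that, without feedback, the light hypotheses keep a total weight of order at least one until $Z_t$ becomes large.

**Lemma 1 (Resampling).** *Consider an open-loop ensemble with $\max_m\pi(m)\le e^{-H}$. Suppose that, for some $b>0$,*
$$\Big(\sum_y\sqrt{P_{m,t}(y)Q(y)}\Big)^2\le1-2b\qquad\text{for all }m,t.$$
*There is a constant $A_1\ge1$, depending only on $B$ and $b$, with the following property. For every stopping time $\sigma$, every $1\le h\le H/A_1$, and every $0\le u\le h$,*
$$\mathbb P[\sigma<\infty,\ Z_\sigma\le e^h,\ R_\sigma(h)\le e^{-u}]\le A_1\exp\Big\{\frac{A_1h^2}{H}-\frac u4\Big\}.\tag{17}$$

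*Proof:* See the Appendix.

The second lemma allows arbitrary feedback. It is a drift argument of the kind used in [1], [6], and [13]. Let $\mathcal G_t$ be the filtration generated by $(W,Y^t)$.

**Lemma 2.** *Let $\bar D$ bound the divergence between any two of the laws $P_{m,t}$, and let $\alpha\in(0,1)$. Let $S_t\ge\log L_t(W)$ be a $\mathcal G_t$-adapted process whose increments are bounded and have conditional mean at least $\alpha\bar D$. Let $\sigma\le\tau$ be stopping times of the outputs with $\mathbb E[\tau]<\infty$. For $\ell\ge1$, define the cost*
$$\Psi=S_\tau^++(\ell-V_\tau)^+.\tag{18}$$
*Then*
$$\mathbb E[\Psi+\xi_\sigma\mid\mathcal G_\sigma]\ge\min\big\{\ell,\ \log Z_\sigma+\alpha(\ell-V_\sigma)^+\big\}-B-2.\tag{19}$$

*Proof:* Let $\bar P$ be the mixture of the laws $P_{m,t}$ under $\pi_{t-1}$. Let $\tilde P$ be the corresponding normalized mixture over $m\ne W$. Then
$$V_t-V_{t-1}=\log\frac{\bar P(Y_t)}{\tilde P(Y_t)}.$$
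This increment is bounded by $B$. Its conditional mean is $D(P_{W,t}\|\tilde P)-D(P_{W,t}\|\bar P)$, which is at most $\bar D$ by convexity. So both $S_t$ and $S_t-\alpha V_t$ are submartingales.

Let $\nu$ be the first $t\ge\sigma$ with $\pi_t(W)\ge\frac12$. If $\nu>\tau$, then $\Psi\ge\ell-\log2$.

Suppose that $\nu\le\tau$. We have $\Psi\ge S_\tau$ and $\Psi\ge S_\tau+\alpha(\ell-V_\tau)$, so optional stopping gives
$$\mathbb E[\Psi\mid\mathcal G_\nu]\ge S_\nu+\alpha(\ell-V_\nu)^+.$$
Moreover, $S_\nu\ge\log Z_\sigma-\xi_\sigma-\log2$ and $V_\nu\le V_\sigma+\log2+B$. Conditioning first on $\mathcal G_{\min\{\nu,\tau\}}$ and then on $\mathcal G_\sigma$ proves (19). ∎

For a code over a known DMC, we use $\bar D=C_1$ and
$$S_t=\log L_t(W)+\sum_{i\le t}\big(C-D(P_{X_i}\|Q)\big).\tag{20}$$
Then $S_t\ge\log L_t(W)$, and $S_t-Ct$ is a martingale.

The third lemma separates errors caused by stopping early from errors made late.

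**Lemma 3.** *Fix $\bar\imath\ge\max_{x,y}\imath(x;y)$. Put $t_0=\lfloor K/(2\bar\imath)\rfloor$, $\lambda=Ct_0/2$, and $\mathcal L=\{\tau\ge t_0\}$. For $K$ large enough, every $(N,M,\epsilon)$ VLF code satisfies $\mathbb P[\mathcal L]\ge1-\epsilon-e^{-K/2}$ and*
$$NC\ge(1-\epsilon)K+\mathbb E[S_\tau^+;\mathcal L]+\lambda\,\mathbb P[\hat W\ne W,\mathcal L]-3.\tag{21}$$
*The threshold on $K$ is uniform when $(B,C,\bar\imath)$ ranges over a compact subset of $(0,\infty)^3$.*

*Proof:* For $t\le t_0$, every $L_t(m)$ is at most $e^{-K/2}$. The first claim therefore follows from (15).

Optional stopping gives $C\,\mathbb E[\tau]=\mathbb E[K+S_\tau]$. By (15), $\mathbb E[S_\tau^-;\hat W=W]\le1$, so
$$\mathbb E[K+S_\tau;\hat W=W]\ge(1-\epsilon)K+\mathbb E[S_\tau^+;\hat W=W]-1.$$

For the error event, note that $e^{-(K+S_t)}$ is a supermartingale starting at one. Hence $\mathbb E[(K+S_\tau)^-]\le1$. We always have $(K+S_\tau)^+\ge S_\tau^+$.

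By the Azuma–Hoeffding inequality, $K+S_t\ge Ct/2$ for all $t\ge t_0$, except with probability at most $\sum_{t\ge t_0}e^{-tC^2/(8B^2)}$. This sum is at most $1/\lambda$ for large $K$. Outside the exceptional event, $K+S_\tau\ge S_\tau^++\lambda$ on $\mathcal L$, because $\lambda\le K$. Thus
$$\mathbb E[K+S_\tau;\hat W\ne W]\ge\mathbb E[S_\tau^++\lambda;\ \hat W\ne W,\mathcal L]-2.$$
Adding the two bounds proves (21). ∎

### B. Induction on the Number of Rounds

We may assume that the encoder never sends a letter $x$ with $P_x=Q$. To see this, replace each use of such a letter by a fresh sample from $P_X$, taken from additional common randomness that the receiver ignores. The joint law of the original $U$, the message, and the outputs does not change, and neither does the number of rounds. The remaining letters satisfy the condition of Lemma 1 with a constant $b$ that depends only on the channel.

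For $\ell\ge1$, define $H_{-1}=A_1\ell$ and $H_k=4H_{k-1}^2$.

**Lemma 4.** *Consider a deterministic code that avoids letters with $P_x=Q$ and has $\mathbb E[\tau]<\infty$. Let the message have prior $\pi$, and let $\Psi$ be given by (18) and (20). If $\max_m\pi(m)\le\frac12$, then*
$$\mathbb E[\Psi]\ge\alpha\ell-B-4.\tag{22}$$
*If the code has $k<\infty$ rounds and $\max_m\pi(m)\le e^{-H_k}$, then*
$$\mathbb E[\Psi]\ge\alpha\ell+(1-\alpha)\big(\log_{(k)}\ell-A_2\big),\tag{23}$$
*where $A_2\ge0$ depends only on the channel.*

*Proof:* Bound (22) follows from (19) with $\sigma=0$ and from (14). We prove (23) by induction on $k$. In this proof, $O(1)$ denotes constants that do not depend on $k$, $\ell$, or $A_2$.

Let $\sigma=\sigma_1$, which equals $\tau$ when $k=0$. Let $h=2H_{k-1}=\sqrt{H_k}$, so that $h\ge2\ell$. "Light" will mean $h$-light at time $\sigma$. Put
$$z=\log Z_\sigma,\qquad r=\log R_\sigma(h),\qquad\zeta=\min\{r^-,\ell\}\,1\{z\le h\}.$$
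Up to time $\sigma$, the code coincides with the open-loop ensemble in which no report ever arrives. Lemma 1 gives $\mathbb P[\zeta\ge u]\le A_1e^{A_1-u/4}$ for $0<u\le\ell$. Hence $\mathbb E[\zeta]=O(1)$.

Call $Y^\sigma$ *regular* if $z\le h$ and $r\ge-\ell$. Given a regular $Y^\sigma$, the following hold.

- We have $\zeta=r^-$, and $W$ is light with probability $\delta=e^{r-z}$.
- If $W$ is not light, then $V_\sigma\le\log\frac1\delta=z-r$.
- Given that $W$ is light, its law is $\pi'(m)=e^{-r}L_\sigma(m)\le e^{\ell-h}\le e^{-H_{k-1}}<\frac12$.

*Base case $k=0$.* We claim that $\Psi+\zeta\ge\ell-\log2$ always. This is clear if $\pi_\tau(W)<\frac12$.

Otherwise $S_\tau\ge z-\log2$. If $Y^\sigma$ is not regular, then $z>h$ or $\zeta=\ell$, and the claim follows. If $Y^\sigma$ is regular, then $W$ is not light, so
$$\Psi\ge(z-\log2)+(\ell-z+r)\ge\ell-\zeta-\log2.$$
Taking expectations gives (23) when $A_2$ is large enough.

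*Inductive step $k\ge1$.* Let $G=\max\{e,\log_{(k-1)}\ell-A_2\}$, and note that $\log G\le\ell$. We claim that
$$\mathbb E[\Psi+\xi_\sigma+\zeta\mid Y^\sigma]\ge\alpha\ell+(1-\alpha)\log G-O(1).\tag{24}$$
If $z>h$, the left-hand side is at least $\ell-O(1)$ by (19). If $z\le h$ and $r<-\ell$, then $\zeta=\ell$. It remains to treat a regular $Y^\sigma$.

Suppose first that $W$ is not light. Substituting $z=r+\log\frac1\delta$ and $V_\sigma\le\log\frac1\delta$ into (19) gives
$$\mathbb E[\Psi+\xi_\sigma+\zeta\mid\mathcal G_\sigma]\ge\alpha\ell+(1-\alpha)\min\Big\{\ell,\log\frac1\delta\Big\}-O(1).\tag{25}$$

Now condition on $Y^\sigma$ and on $W$ being light. The rest of the transmission is a $(k-1)$-round code with prior $\pi'$. Mark its quantities with primes, keeping the original time index. Then $S_\tau\ge S'_\tau+r$. Also $V_\tau\le V'_\tau$, because deleting competitors raises the posterior of $W$. Hence $\Psi+\zeta\ge\Psi'$. The induction hypothesis, or (22) when $G=e$, gives
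$$\mathbb E[\Psi+\zeta\mid Y^\sigma,\ W\text{ light}]\ge\alpha\ell+(1-\alpha)G-O(1).\tag{26}$$

We average (25) and (26) with weights $1-\delta$ and $\delta$. Since $\delta\log\frac1\delta\le1$ and $\log\frac1\delta+\delta G\ge\log G$,
$$(1-\delta)\min\Big\{\ell,\log\frac1\delta\Big\}+\delta G\ge\log G-1.$$
This proves (24).

By the Lipschitz property of $\log_{(1)}$, we have $\log G\ge\log_{(k)}\ell-A_2/e$. Taking expectations in (24) therefore gives
$$\mathbb E[\Psi]\ge\alpha\ell+(1-\alpha)\big(\log_{(k)}\ell-A_2/e\big)-O(1).$$
The induction closes once $(1-\alpha)(1-1/e)A_2$ exceeds the last constant, which does not depend on $k$. ∎

### C. Completion of the Proof

Take a $k$-round $(N,M,\epsilon)$ code. We may assume $K\ge NC/2$, since otherwise the upper bound in (6) is trivial. Use Lemma 3 with $\bar\imath=B$, and put $\ell=\log\lambda=\log K+O(1)$.

Let $\mathcal L'=\mathcal L\cap\{Z_{t_0}\ge e^{-K/4}\}$. By (14), $\mathbb P[\mathcal L']\ge1-\epsilon-2e^{-K/4}$. Condition on a value of $(U,Y^{t_0})$ in $\mathcal L'$. The rest of the transmission is a deterministic $k$-round code whose prior $\pi_{t_0}$ is bounded by $e^{-K/4}$. Let $\Psi'$ be its cost.

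By (16) and the inequality $e^x/2\ge x^+$,
$$\lambda\,\mathbb P[\hat W\ne W,\mathcal L']\ge\mathbb E[(\ell-V_\tau)^+;\mathcal L'].$$
Also $S_\tau\ge S'_\tau+\log Z_{t_0}$ and $V_\tau=V'_\tau$. Hence (21) and (14) give
$$NC\ge(1-\epsilon)K+\mathbb E[\Psi';\mathcal L']-4.$$

If $k\le\log^*K$, then $4H_k=(4A_1\ell)^{2^{k+1}}\le K$ for large $K$, so (23) applies. If $k>\log^*K$, including $k=\infty$, then $\log_{(k+1)}K=1$ and we use (22). In both cases,
$$NC\ge(1-\epsilon)\big(K+F_k(K)\big)-O(1)$$
uniformly in $k$. Since $F_k(K)\ge F_k(N)-O(1)$, the upper bound in (6) follows. ∎

## VIII. Proof of Theorem 3

In this section $\ell=\log K$, and $Q$ is uniform on $\{0,1\}$. We write $\imath_p$ for the information density of the BSC($p$), summed over a block. An event is *negligible* if its probability decays faster than every power of $K$.

### A. Supporting Lemmas

We use two published inequalities.

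**Lemma 5 ([14], [15, Lemma 1]).** *Let $\Lambda(x^t;y^t)$ be the average of $\exp\{\imath_\theta(x^t;y^t)\}$ over $\theta\sim{\rm Beta}(\frac12,\frac12)$. For all $t\ge1$ and all $p$,*
$$\log\Lambda(x^t;y^t)\ge\imath_p(x^t;y^t)-\tfrac12\log t-\log2.$$

**Lemma 6 (Reverse hypercontractivity [16], [17, Sec. 3]).** *Let $0\le\rho'\le\rho$ with $0<\rho<1$. Let $Y$ be uniform on $\{0,1\}^n$, and obtain $Y'$ by flipping each bit independently with probability $(1-\rho')/2$. For all nonnegative functions $f$ and $g$,*
$$\mathbb E[f(Y)g(Y')]\ge\Big(\mathbb E[f(Y)^{1-\rho}]\;\mathbb E[g(Y)^{1-\rho}]\Big)^{1/(1-\rho)}.$$

### B. Universal Coding Schemes and Their Analysis

In both schemes, the receiver stops at time $n_{\max}=\lceil K\ell\rceil$ at the latest. Negligible events therefore contribute $o(1)$ to the average decoding time.

*1) No rounds:* We use a mixture decoder; see [18] for such decoders in rateless coding. Draw $M_1$ codewords of fair bits. Let $\tau(a)$ be the first $t$ with $\max_m\Lambda(\mathbf c^t(m);Y^t)\ge M_1e^a$. For a wrong message, $\Lambda$ is a martingale of mean one. So the maximizer at time $\tau(a)$ is wrong with probability at most $e^{-a}$.

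Let $\nu(a)$ be the first time at which $\imath_p$ of the true codeword reaches $\log M_1+a+\frac12\log n_{\max}+\log2$. Lemma 5 and Wald's identity give
$$\min\{\tau(a),n_{\max}\}\le\nu(a),\qquad C(p)\,\mathbb E_p[\nu(a)]\le\log M_1+a+\tfrac12\ell+O(\log\ell).\tag{27}$$
For $M_1\le M$, the event $\nu(\ell)>n_{\max}/2$ is negligible. Take $M_1=M$ and $a=\ell$, and stop at time zero with probability $\epsilon-2/K$. This gives $\kappa(p)\le\frac32$.

*2) Two rounds:* The first round lets the receiver learn $p$ reliably, and the second is used for confirmation. The transmitter acknowledges the first report by sending new data and rejects it with a special sequence. This device goes back to Kudryashov [19]; see also [20].

Let $n_{\rm b}=\lceil\ell^3\rceil$ and $n_{\rm w}=\lceil\ell^2\rceil$. Write the message as $(W_1,W_2)$, where $W_2$ has $n_{\rm b}$ bits and $W_1$ takes $M_1=\lceil M2^{-n_{\rm b}}\rceil$ values. Put $a=6\log\ell$.

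- The transmitter sends $W_1$ with the code above. At time $\tau(a)$, the receiver reports its estimate $\hat W_1$ and the empirical flip rate $\hat p$ relative to that codeword.
- If $\hat W_1=W_1$, the transmitter sends $W_2$ with the one-round code of Theorem 1. That code is designed for the BSC($\hat p$), with $a_1=\log\ell$ and $a_2=\ell$. Any fixed design is used if $\hat p\notin(0,\frac12)$.
- If $\hat W_1\ne W_1$, the transmitter sends $n_{\rm w}$ zeros and then repeats each bit of $W_2$ exactly $n_{\rm w}$ times. It then resumes the codeword of $W_1$ and ignores any further report.
- The receiver counts the ones among the first $n_{\rm w}$ outputs after its report. If there are more than $n_{\rm w}/2-n_{\rm w}^{0.9}$, it keeps $\hat W_1$ and follows the code of Theorem 1. Otherwise it decodes $W_2$ by majority and continues decoding $W_1$ until $\tau(\ell)$.

This is a two-round code.

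*3) Analysis of the two-round scheme:* Since $n_{\rm w}<n_{\rm b}$, the code of Theorem 1 reaches no threshold during its first $n_{\rm w}$ uses. Its outputs there are fair bits. By Hoeffding's inequality, it is negligible that the two terminals follow different branches or that a majority decision fails.

Suppose that $\hat W_1=W_1$. Since $\tau(a)\ge\log_2M_1\ge K$, we have $|\hat p-p|\le K^{-1/3}$ outside a negligible event. By (10), under the BSC($\hat p$) it is negligible that the second code lasts more than $\ell^4$ uses. Over that many uses, the likelihood ratio between the BSC($p$) and the BSC($\hat p$) is $1+O(\ell^4K^{-1/3})$.

Theorem 1 therefore transfers to the true channel. The second code errs with probability at most $(1+o(1))/K$. It contributes at most
$$\frac{n_{\rm b}\log2+\alpha(p)\ell+O(\log\ell)}{C(p)}$$
to the average decoding time.

A wrong first report has probability at most $\ell^{-6}$, and this event is determined by time $\nu(a)$. It adds $O(\ell^5)$ channel uses for the zeros and repetitions. Beyond the $\nu(a)$ uses counted in (27), it adds at most $\nu(\ell)-\nu(a)$ uses for $W_1$, and this difference has conditional mean $O(\ell)$. The total contribution is $o(1)$. The decision at $\tau(\ell)$ is wrong with probability at most $1/K$.

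Combining these bounds with (27), the error probability is at most $3/K$ for large $K$, and
$$C(p)\,\mathbb E_p[\tau]\le K+\big(\tfrac12+\alpha(p)\big)\ell+O(\log\ell).$$
Stopping at time zero with probability $\epsilon-3/K$ proves part 1. ∎

### C. Converse for Arbitrary Feedback

As in Rissanen's bound for universal source coding [21], we use the fact that about $\sqrt K$ values of the parameter can be told apart. A decoder that finds the message also finds the parameter, so we may count the parameter as part of the message.

Suppose that part 2 or part 3 fails. By a countable decomposition, there are an interval $[p_1,p_2]\subset(0,\frac12)$, a subset $\mathcal A$ of it with positive measure, and constants $\beta_0>0$ and $M_0$ such that
$$C(p)\,\mathbb E_p[\tau]\le(1-\epsilon)\big(K+(\tfrac12+\beta_0)\ell\big),\qquad\mathbb P_p[\hat W\ne W]\le\epsilon\tag{28}$$
for all $p\in\mathcal A$ and $M\ge M_0$. If part 2 fails, we can arrange that $\beta_0<\alpha_0:=C(p_2)/C_1(p_1)$. If part 3 fails, we can arrange that $\beta_0<1$.

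Apply Lemma 3 with $\bar\imath=1$, so that $t_0=\lfloor K/2\rfloor$. Uniformly over $p\in\mathcal A$, we get $\mathbb P_p[\mathcal L]\ge1-\epsilon-o(1)$ and
$$\mathbb E_p[(\imath_p(X^\tau;Y^\tau)-K)^+;\mathcal L]\le(1-\epsilon)(\tfrac12+\beta_0)\ell+3,\qquad\mathbb P_p[\hat W\ne W,\mathcal L]=O(\ell/K).\tag{29}$$

Let $\Gamma$ be a maximal subset of $\mathcal A$ whose points are at least $\ell/\sqrt K$ apart. Its size $J$ satisfies $\log J=\frac12\ell-o(\ell)$. Draw the flip probability $\Theta$ uniformly from $\Gamma$, and let $\mathbb P$ denote the resulting law.

Given $U$, the pair $\bar W=(W,\Theta)$ defines an ensemble. From now on, $L_t$, $Z_t$, and $V_t$ refer to it, and
$$S_t=\log L_t(\bar W)=\imath_\Theta(X^t;Y^t)-K-\log J.$$

Estimate $\Theta$ by the point of $\Gamma$ nearest to the empirical flip rate, computed from the inputs that $\hat W$ would have produced. By Hoeffding's inequality, it is negligible that the true empirical flip rate differs from $\Theta$ by $\ell/(2\sqrt K)$ or more at some $t\ge t_0$.

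Let $\mathcal D\subset\mathcal L$ be the event that the pair is decoded correctly at a time $\tau\ge t_0$. Then $\mathbb P[\mathcal L\setminus\mathcal D]=O(\ell/K)$. We have
$$(S_\tau+\log J)^+\ge S_\tau^++(\log J-S_\tau^-)1_{\mathcal D},$$
and $\mathbb E[S_\tau^-;\mathcal D]\le1$ by (15). Together with (29) and (16), this gives
$$\mathbb E[S_\tau^+;\mathcal L]\le(1-\epsilon)\beta_0\ell+o(\ell),\qquad\mathbb E[e^{-V_\tau};\mathcal L]=O(\ell/K).\tag{30}$$

We now prove part 2. Since $(\ell-v)^+\le\log\ell+e^{\ell-v}/\ell$, (30) implies
$$\mathbb E[\Psi;\mathcal L]\le(1-\epsilon)\beta_0\ell+o(\ell).$$
On the other hand, Lemma 2 applies with $\bar D=C_1(p_1)$, $\alpha=\alpha_0$, and $\sigma=\min\{t_0,\tau\}$. We have $V_{t_0}\le\log2$ unless $Z_{t_0}<2e^{-K/2}$, which is negligible by (14). Hence (19) and (14) give
$$\mathbb E[\Psi;\mathcal L]\ge(1-\epsilon)\alpha_0\ell-o(\ell).$$
This contradicts $\beta_0<\alpha_0$ and proves part 2. ∎

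### D. Converse for One Round

A $0$-round code is also a $1$-round code, so let $k=1$ and $\sigma=\sigma_1$. We continue from (30) with $\beta_0<1$. Fix $\beta\in(\beta_0,1)$ and put $\delta=(1-\beta)/3$.

By (28), (30), and Markov's inequality, there are constants $c>0$ and $T_1$ such that the event
$$\mathcal E=\big\{t_0\le\tau\le T_1K,\ \ S_\tau\le\beta\ell,\ \ V_\tau\ge(1-\delta/2)\ell\big\}$$
has probability at least $2c$ for large $K$. On $\mathcal E$,
$$Z_\tau\le2K^\beta,\qquad Z_\tau-L_\tau(\bar W)=Z_\tau e^{-V_\tau}\le K^{-2\delta}.\tag{31}$$
We show that the phase after the report can be neither long nor short.

*1) A long second phase is unlikely:* Fix a constant $T_2$, and put $H=(T_2C(p_2)/2-2)\ell$. By Hoeffding's inequality, with probability $1-o(1)$,
$$S_{\sigma+t}-S_\sigma\ge tC(p_2)/2\qquad\text{for all }t>T_2\ell.$$
So on $\mathcal E\cap\{\tau-\sigma>T_2\ell\}$, apart from probability $o(1)$, the pair $\bar W$ is $(H+\ell)$-light at time $\sigma$.

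Let $R=R_\sigma(H+\ell)$. By (13), the probability that $\bar W$ is light and $R\le K^{-\delta}$ is at most $K^{-\delta}$.

Condition on $(U,Y^\sigma)$ with $R>K^{-\delta}$, and on $\bar W$ being light. No round remains. The rest of the transmission is therefore an open-loop ensemble, with weights $L'_t=L_t/R$ and a prior bounded by $e^{-H}$. Its constants $B$ and $b$ depend only on $p_1$ and $p_2$. On $\mathcal E$, (31) gives
$$Z'_\tau\le2K^{\beta+\delta}\le e^\ell,\qquad R'_\tau(\ell)\le K^{-\delta}+e^{-\ell}\le2K^{-\delta}.$$
Apply Lemma 1 with $h=\ell$ and $u=\delta\ell-\log2$. For $T_2$ large enough, these two inequalities hold together with conditional probability
$$O\big(\exp\{A_1\ell^2/H-\delta\ell/4\}\big)=o(1).$$

Fix such a $T_2$. It follows that the event
$$\mathcal R=\big\{t_0\le\tau\le T_1K,\ \ \tau-\sigma\le T_2\ell,\ \ Z_\tau\le2K^\beta\big\}$$
has probability at least $c$ for large $K$. This event is determined by $(U,Y^\tau)$.

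*2) A short second phase fails on a nearly useless channel:* Take $p'\in(p_2,\frac12)$ and put $\rho=(1-2p')/(1-2p_2)$. Choose $p'$ so close to $\frac12$ that
$$T_1\log(2(1-p'))\le\frac12,\qquad\theta:=\frac{\beta+3\rho}{1-\rho}+T_2\log\frac1{1-\rho}<1.$$

By the first condition and (15), correct decoding by time $T_1K$ over the BSC($p'$) has probability at most $e^{-K/2}$. Since $\kappa(p')<\infty$, Lemma 3 gives $\mathbb P_{p'}[\hat W\ne W,\mathcal L]=O(\ell/K)$. Hence
$$\mathbb P_{p'}[\mathcal R]=O(\ell/K).\tag{32}$$

We now bound the same probability from below. With probability at least $c/2$, the common randomness satisfies $\mathbb P[\mathcal R\mid U]\ge c/2$. Condition on such a value of $U$. Let $n$ be a median of $\sigma$ given $\mathcal R$, so that
$$\mathbb P[\mathcal R,\sigma\le n]\ge c/4,\qquad\mathbb P[\mathcal R,\sigma\ge n]\ge c/4.\tag{33}$$

Define $g(Y^n)=1\{\sigma\le n\}\,\mathbb Q[\mathcal R\mid Y^\sigma]$, which takes values in $[0,1]$. The first bound in (33) and the identity (13) give
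$$\mathbb E_{\mathbb Q}[g^{1-\rho}]\ge\mathbb E_{\mathbb Q}[g]\ge\frac c8K^{-\beta}.\tag{34}$$

Let $f_p$ be the density of $Y^n$ with respect to $\mathbb Q$ when the channel is the BSC($p$) and no report ever arrives. On $\{\sigma\ge n\}$, we have $Z_n=\frac1J\sum_{p\in\Gamma}f_p$.

On $\mathcal R\cap\{\sigma\ge n\}$, we have $Z_n\le K^2$ unless $\xi_n>\ell$, and the latter has probability at most $1/K$. The second bound in (33) then gives $\mathbb P[\sigma\ge n,\ Z_n\le K^2]\ge c/8$. Since $J\le K$, there is a $p\in\Gamma$ for which $f=f_p1\{f_p\le K^3\}$ satisfies $\mathbb E_{\mathbb Q}[f]\ge c/8$. Hence
$$\mathbb E_{\mathbb Q}[f^{1-\rho}]\ge\frac c8K^{-3\rho}.\tag{35}$$

The BSC($p'$) is the BSC($p$) followed by independent flips with probability $(1-\rho')/2$, where $\rho'=(1-2p')/(1-2p)\le\rho$. Lemma 6, (34), and (35) yield
$$\mathbb E_{\mathbb Q}[f_{p'}g]\ge\Big(\frac{c^2}{64}K^{-\beta-3\rho}\Big)^{1/(1-\rho)}.$$

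After the report, each output value has conditional probability at least $p'\ge(1-\rho)/2$, whatever the transmitter sends. On $\mathcal R$ there are at most $T_2\ell$ such outputs. Hence
$$\mathbb P_{p'}[\mathcal R\mid Y^\sigma]\ge(1-\rho)^{T_2\ell}\,\mathbb Q[\mathcal R\mid Y^\sigma].$$
The function $g$ depends only on the outputs up to time $\min\{\sigma,n\}$, and the report does not affect their law. Therefore
$$\mathbb P_{p'}[\mathcal R\mid U]\ge(1-\rho)^{T_2\ell}\,\mathbb E_{\mathbb Q}[f_{p'}g].$$
Averaging over $U$ gives $\mathbb P_{p'}[\mathcal R]=\Omega(K^{-\theta})$. Since $\theta<1$, this contradicts (32) and proves part 3. ∎

## IX. Conclusion

For a known DMC with $C>0$ and $C_1<\infty$, we have determined the value of each round of feedback at a fixed error probability, to within a constant. The first round reduces the coefficient of $\log N$ from $1$ to $C/C_1$. Each later round takes a logarithm of the remaining loss.

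For the unknown BSC, we considered schemes with a logarithmic back-off at every flip probability. At almost every flip probability, the first round does not change the optimal coefficient, and the second gives the whole gain. The lower-order terms for the unknown BSC, and the number of rounds needed for other unknown families, remain open.

## Appendix: Proof of Lemma 1

The idea is to replace a few early outputs by noise. This barely changes the law of the output sequence, and it does not raise the weight of the light hypotheses by much. It does remove almost all the weight of the others, because there are few of them. An output in the event of (17) thus becomes an output of very small total weight, and such outputs are unlikely.

Let $\mathcal B$ be the event in (17). Put
$$n=\Big\lfloor\frac H{2B}\Big\rfloor,\qquad s=\frac{2h}b,\qquad q=\frac sn,\qquad\omega=nq^2,\qquad D_0=e^{2B}.$$
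Take $A_1\ge\max\{2,8B/b\}$. Then $n\ge H/(4B)$, $q\le1$, and $\omega\le16Bh^2/(b^2H)$.

For $t\le n$, every weight is at most $e^{-H/2}\le e^{-h}$, so $R_t(h)=Z_t$. By (13),
$$\mathbb P[\mathcal B,\ \sigma<n]\le e^{-u}.\tag{36}$$

*1) Resampling:* Obtain $Y'$ from the infinite sequence $Y$ as follows. Each of the first $n$ symbols is replaced, independently with probability $q$, by a fresh sample from $Q$.

Given $W=m$, the symbols $Y'_i$ are independent, and for $i\le n$ they have law $(1-q)P_{m,i}+qQ$. So the likelihood ratio of $Y'$ with respect to $Y$, given $W=m$, has second moment
$$\prod_{i\le n}\big(1+q^2\chi^2(Q\|P_{m,i})\big)\le e^{D_0\omega}.$$
By the Cauchy–Schwarz inequality, every measurable set $\mathcal C$ of sequences satisfies
$$\mathbb P[Y'\in\mathcal C]^2\le e^{D_0\omega}\,\mathbb P[Y\in\mathcal C].\tag{37}$$

Write $L_t(m,y)$ for the weight computed from a sequence $y$. For $\gamma\in\{\frac12,1\}$, define
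$$\phi_\gamma(P,v)=\sum_{v'}Q(v')\Big(\frac{P(v')/Q(v')}{P(v)/Q(v)}\Big)^\gamma-1,\qquad\Phi_\gamma(m,y)=q\sum_{i\le n}\phi_\gamma(P_{m,i},y_i).$$
Then $|\phi_\gamma|\le D_0$. For $t\ge n$,
$$\mathbb E[L_t(m,Y')^\gamma\mid Y=y]=L_t(m,y)^\gamma\prod_{i\le n}\big(1+q\phi_\gamma(P_{m,i},y_i)\big)\le L_t(m,y)^\gamma e^{\Phi_\gamma(m,y)}.\tag{38}$$

*2) Typical hypotheses:* Call $m$ *typical for $y$* if $\Phi_1(m,y)\le u/2$ and $\Phi_{1/2}(m,y)\le-2h$.

When $v\sim P$, the mean of $\phi_1(P,v)$ is zero. The mean of $\phi_{1/2}(P,v)$ is $(\sum_v\sqrt{P(v)Q(v)})^2-1\le-2b$. Hoeffding's lemma therefore gives
$$\mathbb E[e^{\Phi_1(W,Y)}]\le e^{D_0^2\omega/2},\qquad\mathbb E[e^{\Phi_{1/2}(W,Y)}]\le e^{D_0^2\omega/2-4h}.$$
By Markov's inequality and $u\le h$,
$$\mathbb P[W\text{ is not typical for }Y]\le2e^{D_0^2\omega/2-u/2}.\tag{39}$$

For $t\ge n$, let $\tilde Z_t(y)$ be the sum of $L_t(m,y)$ over the hypotheses that are typical for $y$. Put
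$$\Delta=8D_0\omega,\qquad\eta=20e^{2\Delta-u/2},\qquad\mathcal C=\{y:\tilde Z_t(y)\le\eta\text{ for some }t\ge n\}.$$
Typicality depends only on $y^n$. Applying (13) at the first $t\ge n$ with $\tilde Z_t\le\eta$, and then (39), we obtain
$$\mathbb P[Y\in\mathcal C]\le\eta+2e^{D_0^2\omega/2-u/2}.\tag{40}$$

*3) Resampling maps $\mathcal B$ into $\mathcal C$ with probability at least $\frac14$:* Fix $y\in\mathcal B$ with $\sigma=t\ge n$, and condition on $Y=y$.

With probability at least $\frac34$, at most $4s$ symbols are resampled. In that case each $\Phi_\gamma(m,\cdot)$ changes by at most $8D_0qs=\Delta$. Every hypothesis typical for $Y'$ then lies in the nonrandom set
$$\mathcal T=\{m:\ \Phi_1(m,y)\le u/2+\Delta,\ \ \Phi_{1/2}(m,y)\le-2h+\Delta\}.$$

Split $\sum_{m\in\mathcal T}L_t(m,Y')$ as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the hypotheses with $L_t(m,y)\le e^{-h}$. Their weights at $y$ sum to at most $e^{-u}$. So (38) with $\gamma=1$ gives
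$$\mathbb E[\Sigma_1]\le e^{\Delta-u/2}.$$
Each remaining hypothesis satisfies $L_t(m,y)^{1/2}\le e^{h/2}L_t(m,y)$, and their weights at $y$ sum to at most $e^h$. Subadditivity of the square root and (38) with $\gamma=\frac12$ give
$$\mathbb E[\Sigma_2^{1/2}]\le e^{\Delta-2h}e^{3h/2}\le e^{\Delta-u/2}.$$

By Markov's inequality, each of the bounds $\Sigma_1\le4e^{\Delta-u/2}$ and $\Sigma_2\le16e^{2\Delta-u}$ fails with probability at most $\frac14$. Hence $\tilde Z_t(Y')\le\eta$ with probability at least $\frac14$. This shows that
$$\mathbb P[\mathcal B,\ \sigma\ge n]\le4\,\mathbb P[Y'\in\mathcal C].\tag{41}$$

Combining (36), (37), (40), and (41) gives $\mathbb P[\mathcal B]\le20\exp\{O(\omega)-u/4\}$, where the implied constant depends only on $B$. Enlarging $A_1$ proves (17). ∎
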